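\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,enumitem}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{An approximation scheme for the R2 utilities\\ with any number of objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to summarise a multi-objective problem is to select a set of prescribed size which maximises an R2 utility, that is, the expected best value of a random scalarisation. Submodularity gives a guarantee of $1-1/e$ for this problem. For the standard R2 utility the guarantee requires an additive shift, after which any single point satisfies it once there are eight objectives. In this paper, we study the unshifted criterion: the R2 metric measured from the ideal point, with uniformly distributed weights and finitely many inputs. We show that, for every fixed $\epsilon>0$, it can be minimised within a factor $1+\epsilon$ in randomised time polynomial in the numbers of inputs and objectives. This holds for the linear, $L^p$, Chebyshev and augmented Chebyshev scalarisations, and more generally whenever the loss is monotone, homogeneous and convex in the weights. Without convexity, the approximation threshold is $e/(e-1)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In both cases the ordinary greedy algorithm is within a factor of four.
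\end{abstract}

\section{Introduction}
A decision maker who faces many conflicting objectives can inspect only a short list of alternatives. Hansen and Jaszkiewicz \cite{hansen} proposed judging such a list by drawing a random scalarisation and recording the best value that the list offers. Tu, Kantas, Lee and Shafei \cite{tu} developed this idea into a general framework. They showed that all of the resulting R2 utilities are monotone and submodular, and they built their performance bounds on the greedy factor $1-1/e$ of Nemhauser, Wolsey and Fisher \cite{nemhauser}.

That factor cannot be improved for arbitrary R2 utilities unless $\mathrm{P}=\mathrm{NP}$, because they include maximum coverage \cite{feige}. The standard constructions, however, draw a weight vector uniformly from the simplex and use it in a weighted norm. We ask how well these utilities can be optimised. Earlier approximation schemes for related problems rely on low-dimensional geometry, so one might expect the hardness of maximum coverage to return when the number of objectives is large. Our main result is that it does not: there is a polynomial-time approximation scheme whose degree depends on neither the number of objectives nor the length of the list. We also prove a multiplicative guarantee for the greedy algorithm itself, and we show that neither the convexity of the scalarisation nor the assumption on the weights can simply be dropped.

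\subsection{Structure of the paper}
In Section~\ref{sec:prelim}, we define the problem and review what is known about it. In Section~\ref{sec:metrics}, we present an inequality for R2 metrics which does not follow from submodularity. In Section~\ref{sec:opt}, we give the greedy guarantee, the approximation scheme and the lower bounds. Section~\ref{sec:future} contains a summary and some open questions. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
Let $f:\XX\to\mathbb{R}^M$ be an objective function, to be maximised over a set $\XX$ of $n$ inputs. Let $\boldsymbol{\upsilon}$ be an ideal point, so that $f^{(m)}(\x)\le\upsilon^{(m)}$ for all $\x$ and $m$. Given scalarisation functions $s_{\w}$ indexed by the simplex $\Delta^{M-1}$, we consider the R2 utility
\[
U(Y)=\E_{\w\sim\mathrm{Uniform}(\Delta^{M-1})}\Bigl[\max_{\mathbf{y}\in Y}s_{\w}(\mathbf{y})\Bigr].
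\]
The \emph{loss} of an input is $\ell_{\x}(\w)=s_{\w}(\boldsymbol{\upsilon})-s_{\w}(f(\x))$. The \emph{R2 metric} of a non-empty set $X\subseteq\XX$ is
\begin{equation}\label{eq:metric}
I(X)=U(\{\boldsymbol{\upsilon}\})-U(f(X))=\E_{\w\sim\mathrm{Uniform}(\Delta^{M-1})}\Bigl[\min_{\x\in X}\ell_{\x}(\w)\Bigr].
\end{equation}
Given $P\le n$, we wish to minimise $I(X)$ subject to $|X|\le P$. This problem has the same solutions as the utility optimisation problem of \cite{tu}.

\subsection{Weight-based losses}
We regard each loss as a function on $\mathbb{R}^M_{\ge0}$ and use only the following properties.

\begin{assumption}[Monotone and homogeneous]\label{ass:mono}
Each loss $\ell_{\x}:\mathbb{R}^M_{\ge0}\to\mathbb{R}_{\ge0}$ is continuous, is non-decreasing in every weight, and satisfies $\ell_{\x}(c\w)=c\,\ell_{\x}(\w)$ for $c\ge0$.
\end{assumption}

\begin{assumption}[Convex]\label{ass:convex}
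Each loss $\ell_{\x}$ is a convex function of the weights.
\end{assumption}

Neither assumption restricts the shape of the Pareto front. We suppose throughout that $\ell_{\x}(\mathbf{1})>0$ for every input, since otherwise that input has zero loss and solves the problem alone.

\begin{example}[Popular scalarisation functions]
Write $a^{(m)}=\upsilon^{(m)}-f^{(m)}(\x)\ge0$. The linear, $L^p$, Chebyshev and augmented Chebyshev scalarisations have the losses
\begin{gather*}
\sum_m w^{(m)}a^{(m)},\qquad \Bigl(\sum_m(w^{(m)}a^{(m)})^p\Bigr)^{1/p},\\
\max_m w^{(m)}a^{(m)},\qquad \max_m w^{(m)}a^{(m)}+\rho\sum_m w^{(m)}a^{(m)},
\end{gather*}
where $p\ge1$ and $\rho\ge0$. All four satisfy both assumptions. The Chebyshev case is the standard R2 utility.
\end{example}

\begin{remark}[Other weight distributions]
Both assumptions survive the substitution $\w=A\w'$ for a non-negative matrix $A$. Our results therefore cover every non-negative linear image of a uniform distribution on a simplex, with $M$ replaced by the dimension of $\w'$. Examples are Dirichlet distributions with integer parameters and uniform weights subject to a ranking $w^{(1)}\ge\dots\ge w^{(M)}$.
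\end{remark}

\paragraph{Running times.} We count arithmetic operations, elementary functions, uniform random draws and evaluations of a loss at unit cost. The lower bounds refer to the usual bit model.

\subsection{Existing guarantees}
\paragraph{Submodularity.} The greedy guarantee in \cite{tu} applies to non-negative scalarisations. For the standard R2 utility one must first add a constant $C\ge\max_{\x,m}(\upsilon^{(m)}-f^{(m)}(\x))$. The largest coordinate of a uniform weight vector has mean $h_M=\frac1M\sum_{m=1}^M\frac1m$. Every singleton therefore has shifted utility at least $(1-h_M)C$, whilst no set exceeds $C$. Since $h_M<1/e$ for $M\ge8$, the factor $1-1/e$ is then attained by any single point. A bound on the ratio of R2 metrics does not have this defect.

\paragraph{Few objectives.} The integral form of the standard R2 metric has received renewed attention because of its Pareto compliancy \cite{schapermeier}. Emmerich gave exact subset selection algorithms for two objectives \cite{emmerich2}, and proved NP-hardness together with a submodular approximation guarantee for three \cite{emmerich3}. For the hypervolume indicator, Bringmann, Cabello and Emmerich \cite{bringmann} gave an approximation scheme for each fixed $M$. Approximation schemes for geometric coverage require separators \cite{chaplick}, or take time exponential in the number of selected sets \cite{badanidiyuru}; see \cite{bhore} for recent work. We know of no earlier constant-factor guarantee for \eqref{eq:metric} when $M$ and $P$ are both unrestricted.

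\section{R2 metrics}\label{sec:metrics}
From now on $\w$ denotes a vector of $M$ independent standard exponential variables, and $\gamma$ denotes its law. The normalised vector is uniform on the simplex and independent of $\sum_m w^{(m)}$. By homogeneity,
\[
R(X):=\E\Bigl[\min_{\x\in X}\ell_{\x}(\w)\Bigr]=M\,I(X),
\]
so we may work with $R$. Let $R_P^*$ be its minimum over sets of at most $P$ inputs, and let $X^*$ be a minimiser. We also write
\[
B_{\x}(t)=\{\w:\ell_{\x}(\w)\le t\},\qquad B_X(t)=\bigcup_{\x\in X}B_{\x}(t),\qquad \Psi_X(t)=1-\gamma(B_X(t)).
\]
Then $R(X)=\int_0^\infty\Psi_X(t)\,dt$. We can interpret this as the mean lifetime of a system which fails as soon as one input is satisfied. Restarting the system after each failure gives the following result, which we prove in Appendix~\ref{app:renewal}.

\begin{proposition}[Renewal inequalities]\label{prop:renewal}
Under Assumption~\ref{ass:mono}, every non-empty set $X\subseteq\XX$ has the following properties.
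\begin{enumerate}[label=(\roman*)]
\item $\Psi_X(s+t)\le\Psi_X(s)\Psi_X(t)$ for all $s,t\ge0$.
\item There is a probability distribution $q$ on $X$ such that $R(S)\le R(X)/q(S)$ for every non-empty $S\subseteq X$.
\end{enumerate}
\end{proposition}

Part (i) is the ``new better than used'' property of reliability theory, where renewal comparisons of this kind are classical \cite{barlow}. We use two consequences.

\paragraph{Cardinality.} Keeping the $k$ inputs with the largest values of $q$ shows that
\begin{equation}\label{eq:thin}
\min_{S\subseteq X,\,|S|=k}R(S)\le\frac{|X|}{k}R(X)\quad(1\le k\le|X|),\qquad R_k^*\le\frac Pk R_P^*\quad(1\le k\le P).
\end{equation}
A small excess in cardinality can thus be exchanged for a small relative error.

\paragraph{Number of samples.} By (i), the second moment of $\min_{\x\in X}\ell_{\x}(\w)$ is $2\iint\Psi_X(s+t)\,ds\,dt\le2R(X)^2$. A median of means based on $O(\epsilon^{-2}\log(1/\delta))$ random scalarisations therefore estimates $R(X)$ to relative error $\epsilon$ with probability $1-\delta$, for any $M$.

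\section{Optimisation problem}\label{sec:opt}
\subsection{Greedy algorithms}
The greedy algorithm of \cite{tu} starts from the best singleton $X_1$ and repeatedly adds the input which most improves the utility. Combining its usual analysis with \eqref{eq:thin} removes the need for a shift. The proof is in Appendix~\ref{app:greedy}.

\begin{proposition}[Multiplicative greedy guarantee]\label{prop:greedy}
Under Assumption~\ref{ass:mono}, the greedy sets satisfy
\[
\frac{R(X_N)}{R_P^*}\le\begin{cases}4P/N,&1\le N\le2P,\\ 1+e^{2-N/P},&N\ge2P.\end{cases}
\]
\end{proposition}

\begin{example}[Greedy is not near-optimal]
Take $M=P=2$ and Chebyshev losses with gap vectors $(1,0)$, $(0,1)$ and $(c,c)$, where $c$ is just below $2/3$. The first two inputs give $R=1/2$. The greedy algorithm starts with the third, and its value tends to $11/15$ as $c\to2/3$.
\end{example}

\subsection{Approximation scheme}
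We now state the main result, which we prove in Appendices~\ref{app:setup} and~\ref{app:main}.

\begin{theorem}[Approximation scheme]\label{thm:main}
For every fixed $\epsilon>0$ there is a randomised algorithm, with running time polynomial in $n$ and $M$, which has the following guarantee. Given $P$ and losses satisfying Assumptions~\ref{ass:mono} and~\ref{ass:convex}, it returns, with probability at least $2/3$, a set $X\subseteq\XX$ such that
\[
|X|\le P\qquad\text{and}\qquad R(X)\le(1+\epsilon)R_P^*.
\]
\end{theorem}

The content of the theorem is its uniformity in $M$ and $P$. For bounded $P$ one can search exhaustively, and for bounded $M$ one can use a grid of weights. The general algorithm has four stages.

\paragraph{Greedy start.} We first choose at most $\epsilon P$ inputs greedily. The log-concavity of $\gamma$ then shows that a set $B_{\x}(t)$ can matter only if its measure is of order $1/P$ and stays of that order after a small dilation. We may therefore approximate these sets one at a time and add up the errors.

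\paragraph{Few important weights.} A convex down-closed set whose measure grows slowly under dilation depends essentially on a bounded number of weights. This resembles the junta theorems of Feldman and Vondr\'ak \cite{feldman}, except that our error must be small relative to a rare event. We separate different scales of the same weight by a shifted partition, as in \cite{hochbaum,bringmann}. Each input is then described by boundedly many independent \emph{sites} and one of boundedly many shapes.

\paragraph{Kernel.} If many inputs of the same shape share some sites and are otherwise well spread, then a random one of them is a good substitute for any less probable input of that kind. This leaves $O_\epsilon(P)$ inputs. The idea is close to Rossman's quasi-sunflowers \cite{rossman}.

\paragraph{Gluing local solutions.} A typical weight vector now involves only boundedly many inputs, so the objective has a Sherali--Adams relaxation \cite{sherali} of constant degree. We round it by an entropy argument in the style of \cite{barak,raghavendra}. Inputs which share sites can remain strongly correlated after one global conditioning step. We therefore condition separately for each set of sites, following the pattern of the Aldous--Hoover representation \cite{aldous,austin}.

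\subsection{Discussion}
Without convexity we can still improve on Proposition~\ref{prop:greedy}. The next result combines Proposition~\ref{prop:renewal} with the convex rounding idea of Dughmi, Roughgarden and Yan \cite{dughmi}. It is proved in Appendix~\ref{app:nonconvex}.

\begin{theorem}[Non-convex losses]\label{thm:nonconvex}
Under Assumption~\ref{ass:mono} alone, Theorem~\ref{thm:main} holds with the factor $e/(e-1)+\epsilon$ in place of $1+\epsilon$.
\end{theorem}

Both theorems are sharp in several respects, as we show in Appendix~\ref{app:limits}.

\begin{proposition}[Lower bounds]\label{prop:limits}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial-time algorithm achieves any of the following.
\begin{enumerate}[label=(\roman*)]
\item The factor $1+1/(6P^2)$ for the standard R2 metric. In particular, there is no fully polynomial approximation scheme.
\item A constant factor below $e/(e-1)$ under Assumption~\ref{ass:mono} alone.
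\item A finite factor for Chebyshev losses when the weights are drawn from a given finite list.
\item A constant factor for the regret $I(X)-I(\XX)$ of the standard R2 metric.
\end{enumerate}
\end{proposition}

\section{Summary and future work}\label{sec:future}
We have shown that submodularity does not determine how well the standard R2 utilities can be optimised. With uniform weights and monotone homogeneous losses, the approximation threshold of the R2 metric is $e/(e-1)$ in general and $1$ when the losses are convex.

\subsection{Practical algorithms}
The degree of the polynomial in Theorem~\ref{thm:main} grows extremely quickly with $1/\epsilon$. The theorem settles a question of complexity and does not give a practical method. It would be useful to know whether the degree can be made independent of $\epsilon$. The exact worst-case ratio of the greedy algorithm, which lies between $22/15$ and $4$, is also open.

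\subsection{Other preference distributions}
The argument which follows the greedy start uses only log-concavity, whereas the later stages use independence. We do not know whether Theorem~\ref{thm:main} holds for every log-concave weight distribution. Such distributions arise when a uniform prior on linear weights is conditioned on pairwise comparisons.

\appendix
\section{Proof of results}\label{app}
We use three classical inequalities.
\begin{itemize}
\item \emph{Pr\'ekopa's inequality} \cite{prekopa}. If Borel sets satisfy $(1-\delta)A+\delta A'\subseteq A''$ with $0<\delta<1$, then $\gamma(A'')\ge\gamma(A)^{1-\delta}\gamma(A')^{\delta}$. In particular, a convex function of $\w$ has a log-concave distribution function.
\item \emph{The Poincar\'e inequality} \cite{bobkov}. Every Lipschitz function $g$ satisfies $\mathrm{Var}\,g(\w)\le4\,\E\|\nabla g(\w)\|_2^2$.
\item \emph{Harris's inequality} \cite{harris}. Two bounded non-decreasing functions of independent real variables have non-negative covariance.
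\end{itemize}

\subsection{Proof of Proposition~\ref{prop:renewal}}\label{app:renewal}
For each $m$, take an independent unit-rate Poisson process on $(0,\infty)^2$, and call its two coordinates the time and the mark. For a time interval $J$, let $w^{(m)}(J)$ be the smallest mark in process $m$ during $J$. Then $\w(J)$ has the law of $\w/|J|$. It decreases when $J$ is enlarged, and disjoint intervals give independent vectors.

Let $\tau_{\x}$ be the first time $t$ at which $\ell_{\x}(\w((0,t]))\le1$, and let $\tau_S=\min_{\x\in S}\tau_{\x}$. By monotonicity and homogeneity, $\PP(\tau_S>t)=\Psi_S(t)$, and so $\E\tau_S=R(S)$. If $\tau_X>s+t$, then all losses in $X$ exceed $1$ at both $\w((0,s])$ and $\w((s,s+t])$. This proves (i).

For (ii), end a cycle at time $\tau_X$ and declare an input attaining this minimum to be its winner, breaking ties by a fixed order. Then forget all earlier marks and start a new cycle. By the strong Markov property, the cycles are independent and identically distributed, with mean length $R(X)$. Let $q$ be the law of the winner. Forgetting marks can only increase the losses, so $\tau_S$ is no later than the end of the first cycle won by a member of $S$. By Wald's identity, that time has mean $R(X)/q(S)$. \done

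\subsection{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}
Submodularity of the utility \cite{tu} gives, for every $k\ge1$,
\begin{equation}\label{eq:step}
R(X_{i+1})\le R(X_i)-\bigl(R(X_i)-R_k^*\bigr)/k.
\end{equation}
The sequence $a_i=PR_P^*/R(X_i)$ is non-decreasing, and $a_1\ge1$ by \eqref{eq:thin}. Suppose that $a=a_i\le P/2$, and take $k=\lceil2a\rceil\le P$. Then \eqref{eq:thin} and \eqref{eq:step} give
\[
a_{i+1}-a\ge\frac{a(k-a)}{k^2-k+a}\ge\frac14,
\]
because $4a(k-a)-(k^2-k+a)=(k-a)-(k-2a)^2\ge a-1\ge0$. Hence $a_N\ge\min(P/2,N/4)$, which is the first bound. In particular $R(X_{2P})\le2R_P^*$. Iterating \eqref{eq:step} with $k=P$ from this point gives the second bound. \done

\subsection{Common set-up for the two theorems}\label{app:setup}
We take $1/\epsilon$ to be a sufficiently large integer. A \emph{constant} may depend on $\epsilon$ only, whilst $O(\cdot)$ hides absolute constants. Set
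\[
T=\epsilon^{-2},\qquad\beta=\frac1{TP},\qquad Q(X)=\sum_{t=1}^T\Psi_X(t).
\]
From now on, $t$ ranges over $\{1,\dots,T\}$ in the proofs of the theorems. An error of $\beta$ for each of $P$ inputs and $T$ values of $t$ adds up to $1$.

Clearly $Q(X)\le R(X)$, and $Q(X)\le j+\sum_t\Psi_X(t+j)$ for every integer $j\ge0$. We also have $\int_0^T\Psi_X\le Q(X)+1$ and $\Psi_X(T)\le Q(X)/T$. Proposition~\ref{prop:renewal}(i) therefore gives
\begin{equation}\label{eq:truncate}
R(X)\le\frac{Q(X)+1}{1-Q(X)/T}\qquad\text{whenever }Q(X)<T.
\end{equation}

\paragraph{Reduction.} Let $\alpha$ be $1$ or $e/(e-1)$. It suffices to give a polynomial-time procedure which, when $1/\epsilon\le R_P^*\le2/\epsilon$, has a positive constant probability of returning a set $X'$ with
\begin{equation}\label{eq:goal}
|X'|\le(1+2\epsilon)P,\qquad Q(X')\le(\alpha+O(\epsilon))R_P^*.
\end{equation}
Indeed, $R_P^*$ lies within a factor $M$ of $\min_{\x}\ell_{\x}(\mathbf 1)$, so one of $O(1+\log M)$ dyadic rescalings of the losses puts it in this range. By \eqref{eq:truncate}, a set satisfying \eqref{eq:goal} has $R(X')\le(\alpha+O(\epsilon))R_P^*$.

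While more than $P$ inputs remain, delete the one whose removal gives the smallest value of $R$, estimated to relative error $\epsilon/n$. By \eqref{eq:thin}, going from $k$ inputs to $k-1$ costs a factor of at most $(1+O(\epsilon/n))k/(k-1)$. All deletions together cost $1+O(\epsilon)$. We repeat the procedure a constant number of times at every scale and return the set with the best estimated value. Finally, we divide $\epsilon$ by an absolute constant.

The procedures estimate polynomially many expectations, each of bounded variance and to inverse-polynomial accuracy. With polynomially many fresh samples, all estimates are accurate with probability at least $1/2$. We assume below that they are, and we abort any run that exceeds its time bound.

\paragraph{Greedy start.} Starting from $G=\emptyset$, define the gain of $\x$ to be $\sum_t\gamma(B_{\x}(t+3)\setminus B_G(t+3))$. Estimate the gains to accuracy $T/(2\epsilon P)$, and keep adding inputs whose estimated gain is at least $3T/(2\epsilon P)$. Each added input has gain at least $T/(\epsilon P)$, and these gains sum to at most $T$. When we stop,
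\begin{equation}\label{eq:gain}
|G|\le\epsilon P,\qquad\sum_t\gamma\bigl(B_{\x}(t+3)\setminus B_G(t+3)\bigr)\le\frac{2T}{\epsilon P}\quad\text{for all }\x.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Under the two assumptions, each loss is subadditive and Lipschitz. Each set $B_{\x}(t)$ is convex and down-closed in $\mathbb{R}^M_{\ge0}$.

\subsubsection{Active pairs}
Let $K=(2T^2/\epsilon)^{T+4}$. By sampling, we mark some pairs $(\x,t)$ as \emph{active}. Every pair with $\gamma(B_{\x}(t))\ge\beta$ and $\gamma(B_{\x}(t+3))\le K\beta$ is marked, and every marked pair satisfies
\begin{equation}\label{eq:active}
\gamma(B_{\x}(t))\ge\beta/2,\qquad\gamma(B_{\x}(t+3))\le2K\beta.
\end{equation}

\begin{lemma}\label{lem:active}
If $(\x,t)$ is not active, then $\gamma(B_{\x}(t)\setminus B_G(t+4))\le\beta$.
\end{lemma}

\paragraph{Proof.} Let $A=B_{\x}(t)\setminus B_G(t+4)$ and $\delta=1/(T+4)$. Take $\w\in A$ and $\w'\in B_{\x}(t+3)$. The point $(1-\delta)\w+\delta\w'$ lies in $B_{\x}(t+3)$ by convexity. By Assumption~\ref{ass:mono}, every member of $G$ has loss greater than $(1-\delta)(t+4)\ge t+3$ at this point. Pr\'ekopa's inequality and \eqref{eq:gain} give
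\[
\gamma(A)^{1-\delta}\,\gamma(B_{\x}(t+3))^{\delta}\le\gamma\bigl(B_{\x}(t+3)\setminus B_G(t+3)\bigr)\le K^{\delta}\beta.
\]
If $\gamma(A)>\beta$, then $\gamma(B_{\x}(t))>\beta$ and $\gamma(B_{\x}(t+3))\le K\beta$, so the pair is active. \done

\subsubsection{Heavy weights}
Let $\Lambda=256TK$ and $F(u)=1-e^{-u}$, and let $\mathbf e_m$ be the $m$th unit vector. A coordinate $m$ is \emph{heavy} for $\x$ if $\ell_{\x}(\mathbf e_m)>1/\Lambda$, and \emph{light} otherwise. Let $\bar\ell_{\x}$ be the conditional mean of $\ell_{\x}(\w)$ given the heavy coordinates. For heavy $m$, put $r_m=(T+1)/\ell_{\x}(\mathbf e_m)\le\Lambda(T+1)$.

\begin{lemma}\label{lem:heavy}
There are constants $d\ge1$ and $K_1$ such that every active pair $(\x,t)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item At most $d$ coordinates are heavy.
\item Given any values of the heavy coordinates, the variance of $\ell_{\x}(\w)$ is at most $\sigma^2:=1/(16K)$.
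\item The sets $B_{\x}(t)\setminus\{\bar\ell_{\x}\le t+1\}$ and $\{\bar\ell_{\x}\le t+2\}\setminus B_{\x}(t+3)$ both have measure at most $\beta/4$.
\item $\prod_{m\text{ heavy}}F(r_m)\le K_1\beta$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.} We omit the subscript $\x$. A map which increases each coordinate by a factor of at most $1+1/T$ sends $B(t)$ into $B(t+1)$. By \eqref{eq:active}, the image has measure at most $4K\gamma(B(t))$. We apply this to two maps.

(i) On $B(t)$, every heavy coordinate is at most $\Lambda T$. Let
\[
\kappa=\inf_{0<u\le\Lambda T}F((1+1/T)u)/F(u)>1.
\]
In the uniform variables $F(w^{(m)})$, multiply each heavy coordinate by $\kappa$. With $k$ heavy coordinates, this multiplies the measure of $B(t)$ by $\kappa^k$. Hence $k\le d:=\lceil\log(4K)/\log\kappa\rceil$.

(ii) Let $a$ be the value of $\ell$ at the indicator vector of the light coordinates. Restrict $\ell$ to these coordinates, take a subgradient $\mathbf g$ at this vector, and extend it by zero. Monotonicity and homogeneity give $\mathbf g\ge0$, $\sum_m g_m=a$ and $\langle\mathbf g,\w\rangle\le\ell(\w)$ for all $\w$. In particular, $g_m\le1/\Lambda$.

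Put $\theta=\Lambda/T$ and multiply coordinate $m$ by $1+\theta g_m$. The image of $B(t)$ has measure
\[
\int_{B(t)}e^{-\theta\langle\mathbf g,\w\rangle}\prod_m(1+\theta g_m)\,d\gamma\ge e^{\theta(a/2-T)}\gamma(B(t)).
\]
Thus $a\le2T+2\log(4K)/\theta\le4T$. By monotonicity and subadditivity, the partial derivatives of $\ell$ in the light coordinates lie in $[0,1/\Lambda]$ and sum to at most $a$. The Poincar\'e inequality bounds the conditional variance by $4a/\Lambda\le\sigma^2$.

(iii) Fix the heavy coordinates, and let $\pi$ be the conditional distribution function of $\ell(\w)$. It is log-concave. If $\bar\ell>t+1$ and $\pi(t)>0$, then log-concavity and Chebyshev's inequality give
\[
\frac{\pi(t)}{\pi(t+2)}\le\frac{\pi(\bar\ell-1)}{\pi(\bar\ell+1)}\le\frac{\sigma^2}{1-\sigma^2}\le2\sigma^2.
\]
If $\bar\ell\le t+2$, then $1-\pi(t+3)\le\sigma^2\le2\sigma^2\pi(t+3)$. Integrating over the heavy coordinates bounds both measures by $2\sigma^2\gamma(B(t+3))\le\beta/4$.

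(iv) By (iii) and \eqref{eq:active}, the set $\{\bar\ell\le t+1\}$ is non-empty, so $\bar\ell(\mathbf 0)\le t+1$. By subadditivity, $\bar\ell\le t+2$ whenever $w^{(m)}\le1/(d\,\ell(\mathbf e_m))$ for all heavy $m$. This box has measure at most $3K\beta$, again by (iii) and \eqref{eq:active}. Since $F(cu)\le cF(u)$ for $c\ge1$, we may take $K_1=3K(d(T+1))^d$. \done

\subsubsection{Sites and shapes}
Let $L=\lceil8dK_1(1+\Lambda(T+1))\rceil$. Choose a shift $s\in\{0,\dots,L-1\}$ uniformly, and partition $(0,\infty)$ into the blocks $(2^{s+jL},2^{s+(j+1)L}]$ for $j\in\mathbb Z$. A \emph{site} $v$ is a pair consisting of a coordinate and a block.

Realise $w^{(m)}$ as the first point of a unit-rate Poisson process on $(0,\infty)$, independently for each $m$. For a site $v$ with coordinate $m$, let $\xi_v$ be the first point of this process in its block, or $\infty$ if there is none. The variables $\xi_v$ are independent, and $w^{(m)}$ is their minimum over the sites with coordinate $m$.

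Call $v$ \emph{open} if $\xi_v<\infty$. Let $p_v$ be the probability of this event, and let $p(c)=\prod_{v\in c}p_v$ for a collection $c$ of distinct sites. By the quantile transform, we may write $\xi_v=\psi_v(\zeta_v)$. Here $\psi_v$ is non-decreasing, the variables $\zeta_v$ are independent and uniform on $[0,1/p_v]$, and $v$ is open exactly when $\zeta_v\le1$.

Suppose that $\x$ belongs to an active pair. For each heavy coordinate $m$, take the site whose block contains $r_m$, and let $b_m$ be the lower end of that block. These sites form a tuple $V(\x)$ of length $k\le d$. Each has $p_v\le F(2^Lr_m)\le2^LF(r_m)$, and so
\begin{equation}\label{eq:mass}
p(V(\x))\le K_2\beta,\qquad K_2:=2^{dL}K_1.
\end{equation}

Divide $[0,1]^k$ into $h^k$ equal cubes, where $h=\lceil4dK_2\rceil$. Estimate $\bar\ell_{\x}\circ\psi$ to accuracy $1/2$ at the top corner of every cube. We average over the same samples of the light coordinates at all corners, so the estimate is monotone. For active $(\x,t)$, the \emph{shape} $\Sigma_{\x,t}$ is the union of the cubes whose estimate is at most $t+3/2$. It is down-closed. Let $E_{\x,t}$ be the event that $(\zeta_v)_{v\in V(\x)}\in\Sigma_{\x,t}$. For inactive pairs, both the shape and the event are empty. Define
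\[
\Phi(X)=\sum_t\PP\bigl(\w\notin B_G(t+4)\text{ and no }E_{\x,t}\text{ with }\x\in X\text{ occurs}\bigr).
\]

\begin{lemma}\label{lem:surrogate}
For every shift and every $X$, we have $Q(G\cup X)\le\Phi(X)+4+|X|/P$. For at least one shift, $\Phi(X^*)\le R_P^*+1$.
\end{lemma}

\paragraph{Proof.} Since $w^{(m)}\le\xi_v$ for each site $v$ with coordinate $m$, the event $E_{\x,t}$ implies $\bar\ell_{\x}\le t+2$. Lemma~\ref{lem:heavy}(iii) gives $\PP(E_{\x,t},\ \w\notin B_{\x}(t+4))\le\beta$. Hence $\sum_t\Psi_{G\cup X}(t+4)\le\Phi(X)+|X|T\beta$, which proves the first claim.

For the second, let $(\x,t)$ be active and suppose that $\bar\ell_{\x}\le t+1$. Then $w^{(m)}\le r_m$ for all heavy $m$. The event $E_{\x,t}$ can fail in only two ways.

First, we may have $w^{(m)}\le b_m$ for some heavy $m$. By Lemma~\ref{lem:heavy}(iv), this case has probability at most
\[
K_1\beta\sum_{m\text{ heavy}}\frac{F(b_m)}{F(r_m)}\le K_1\beta\sum_{m\text{ heavy}}(1+r_m)\frac{b_m}{r_m}.
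\]
As the shift varies, $b_m$ runs through the $L$ largest powers of two below $r_m$. The mean of $b_m/r_m$ is at most $2/L$, so this bound has mean at most $\beta/4$.

Otherwise the variables $\xi_v$ for $v\in V(\x)$ equal the heavy weights. Then $(\zeta_v)_{v\in V(\x)}$ lies in the down-closed subset $\{\bar\ell_{\x}\circ\psi\le t+1\}$ of $[0,1]^k$. If $E_{\x,t}$ fails, its cube has its bottom corner in this subset and its top corner outside. Each diagonal chain of cubes contains at most one such cube, and there are at most $kh^{k-1}$ chains. By \eqref{eq:mass}, this case has probability at most $K_2\beta d/h\le\beta/4$.

Combine these bounds with Lemma~\ref{lem:heavy}(iii) for active pairs, and use Lemma~\ref{lem:active} for inactive pairs. For every pair, the probability that $\w\in B_{\x}(t)\setminus B_G(t+4)$ and $E_{\x,t}$ fails is at most $\beta$ on average over the shift. Summing over $\x\in X^*$ and $t$ gives $\Phi(X^*)\le Q(X^*)+1$ for some shift. \done

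This shift is chosen with probability at least $1/L$, and we fix it from now on.

\subsubsection{The kernel}
\begin{lemma}\label{lem:kernel}
There is a constant $C$ for which we can find, in polynomial time, a set $\K\subseteq\XX$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $p(V(\x))\ge\beta$ for every $\x\in\K$.
\item $\sum_{\x\in\K:\,c\subseteq V(\x)}p(V(\x)\setminus c)\le C$ for every set $c$ of sites.
\item Some $X^\circ\subseteq\K$ has $|X^\circ|\le P$ and $\Phi(X^\circ)\le R_P^*+3$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.} Discard the inputs which belong to no active pair or have $p(V(\x))<\beta$. Removing them from $X^*$ increases $\Phi$ by at most $1$. The \emph{type} of a remaining input consists of the length of $V(\x)$ and the sequence $(\Sigma_{\x,t})_t$. There is a constant number of types, and we process each one separately.

A \emph{pattern} $c$ assigns distinct sites to some of the positions $1,\dots,d$. An input \emph{matches} $c$ if its tuple has these sites in these positions. Let $\K_c$ be the set of inputs of the current type which have been kept and match $c$, and put
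\[
\lambda(c)=\sum_{\x'\in\K_c}\frac{p(V(\x'))}{p(c)},\qquad\Gamma=2(d+1)^dK_2^2.
\]
Call $c$ \emph{full} if $\lambda(c)\ge\Gamma^{d+1-|c|}$. Scan the inputs in decreasing order of $p(V(\x))$, and keep an input unless it matches a full pattern. Each addition increases $\lambda(c)$ by at most $1$, so at all times
\begin{equation}\label{eq:link}
\lambda(c)\le2\Gamma^{d+1-|c|}.
\end{equation}
Summing \eqref{eq:link} over the types and over the possible positions of the sites proves (ii).

For (iii), suppose that $\x$ was rejected because of the full pattern $c$. We claim that for every set $X_0$ there is an $\x'\in\K_c$ with
\begin{equation}\label{eq:swap}
\Phi(X_0\cup\{\x'\})\le\Phi(X_0\cup\{\x\})+1/P.
\end{equation}
Replacing the rejected members of $X^*$ one at a time then proves (iii).

Fix $t$. Let $\chi$ be the indicator of the event in the $t$th term of $\Phi(X_0)$. It is a non-decreasing function of the variables $\zeta_v$. Let $\zeta_c$ denote the variables at the sites of $c$. Let $\phi=\phi(\zeta_c)$ be the volume of the section of $\Sigma_{\x,t}$ at $\zeta_c$, which is zero unless these sites are all open. The inputs in $\K_c\cup\{\x\}$ have the same type and match $c$. Each such $\x'$ therefore satisfies
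\[
\PP(E_{\x',t}\mid\zeta_c)=\phi\,p(V(\x'))/p(c).
\]
Since $E_{\x,t}$ is a decreasing event, Harris's inequality, applied conditionally on $\zeta_c$, gives
\begin{equation}\label{eq:harris}
\E[\chi\,\mathbf 1_{E_{\x,t}}]\le\frac{p(V(\x))}{p(c)}\,\E[\chi\phi].
\end{equation}

The count $Z=\sum_{\x'\in\K_c}\mathbf 1_{E_{\x',t}}$ has conditional mean $\lambda(c)\phi$. Only pairs $\x',\x''$ which share a site outside $c$ contribute to its conditional variance. For fixed $\x'$, classify $\x''$ by the pattern $c'$ formed by those entries of $V(\x'')$ which occur in $V(\x')$. There are at most $(d+1)^d$ such patterns, and $|c'|>|c|$. The covariance is at most the probability that all sites of both inputs outside $c$ are open, which is
\[
\frac{p(V(\x'))}{p(c)}\cdot\frac{p(V(\x''))}{p(c')}.
\]
Using \eqref{eq:link} and the fact that $c$ is full, we obtain
\[
\mathrm{Var}(Z\mid\zeta_c)\le2(d+1)^d\,\Gamma^{d-|c|}\lambda(c)\le\lambda(c)^2/K_2^2.
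\]
Both $Z$ and $\phi$ vanish unless the sites of $c$ are open. Hence $\E[\chi Z]\ge\lambda(c)\bigl(\E[\chi\phi]-p(c)/K_2\bigr)_+$.

Every member of $\K_c$ was scanned before $\x$, so $\lambda(c)/|\K_c|\ge p(V(\x))/p(c)$. Together with \eqref{eq:harris} and \eqref{eq:mass}, this yields
\[
\frac1{|\K_c|}\sum_{\x'\in\K_c}\E[\chi\,\mathbf 1_{E_{\x',t}}]\ge\E[\chi\,\mathbf 1_{E_{\x,t}}]-\beta.
\]
Summing over $t$ proves \eqref{eq:swap}. \done

\subsubsection{Gluing local distributions}
A \emph{$D$-local distribution} $\mu$ assigns to every $A\subseteq\K$ with $|A|\le D$ a distribution $\mu_A$ on the subsets of $A$, consistently under restriction. Let $W$ be the set of open sites among those used by $\K$. For a set $S$ of sites, write $\K[S]=\{\x\in\K:V(\x)\subseteq S\}$.

Given a random subset $X$ of $\K$, let $\err(A)$ be the total variation distance between $\mu_A$ and the law of $X\cap A$. Set $\err(A)=1$ when $|A|>D$. Then $\err(A)$ is non-decreasing in $A$.

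\begin{lemma}\label{lem:glue}
For every $\eta>0$ there is a number $D=D(d,C,\eta)\ge2$ with the following property. From any $D$-local distribution, we can sample in polynomial time a set $X\subseteq\K$ such that $\E[\err(\K[W])]\le\eta$.
\end{lemma}

\paragraph{Proof.} If $S$ is a union of $J\ge1$ independent copies of $W$, then Lemma~\ref{lem:kernel}(ii) with $c=\emptyset$ gives
\begin{equation}\label{eq:count}
\E|\K[S]|\le CJ^d.
\end{equation}
Choose integers $J_{d-1},\dots,J_0$, in this order, such that
\[
J_{j-1}\ge2dC\eta^{-2}\Bigl(1+\sum_{i=j}^{d-1}J_i\Bigr)^d\qquad(j=d,\dots,1).
\]
Take $D\ge2C\eta^{-1}(1+\sum_iJ_i)^d$. Draw $\nu_i$ uniformly from $\{0,\dots,J_i-1\}$, independently for each $i$. Let $S_d=\emptyset$, and let $S_i$ be the union of $S_{i+1}$ with $\nu_i$ fresh copies of $W$. Thus $S_0\supseteq\dots\supseteq S_d$.

\emph{Sampling.} For $\x\in\K$, let $j$ be least such that $|V(\x)\setminus S_j|\le j$, and put $c(\x)=V(\x)\setminus S_j$. By the minimality of $j$ and the nesting, $|c(\x)|=j$. Moreover, if $|c|\le d$ and $V(\x)\subseteq c\cup S_{|c|}$, then $j\le|c|$ and so $c(\x)\subseteq c$. It follows that the classes $Z(c)=\{\x:c(\x)=c\}$ partition $\K$ and satisfy
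\[
A(c):=\bigcup_{c'\subsetneq c}Z(c')=\bigcup_{c'\subsetneq c}\K[c'\cup S_{|c'|}].
\]
Process the non-empty classes in increasing order of $|c|$. Using fresh randomness, draw $X\cap Z(c)$ from $\mu_{Z(c)\cup A(c)}$ conditioned on the value of $X\cap A(c)$. If this distribution is undefined, take the empty set.

\emph{Relative entropy.} Let $\Ent(A\mid A')$ be the conditional entropy, under $\mu_{A\cup A'}$, of the choices in $A$ given those in $A'$. Define it to be zero when $|A\cup A'|>D$. It is always at most $|A|$ and non-increasing in $A'$.

Fix $S_0,\dots,S_d$ and an independent $W$, and suppose that $|\K[W\cup S_0]|\le D$. By \eqref{eq:count}, this fails with probability at most $\eta/2$. The set $A^*=\bigcup_{c\subseteq W}Z(c)$ satisfies $\K[W]\subseteq A^*\subseteq\K[W\cup S_0]$. The law of $X\cap A^*$ is the product of the conditional distributions used above. List the sets $c\subseteq W$ with $|c|\le d$ in increasing order of size. By the chain rule, the relative entropy of $\mu_{A^*}$ with respect to this law is
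\begin{equation}\label{eq:kl}
\sum_{c\subseteq W}\Bigl[\Ent\bigl(Z(c)\mid A(c)\bigr)-\Ent\Bigl(Z(c)\Bigm|\bigcup_{c'\text{ before }c}Z(c')\Bigr)\Bigr].
\end{equation}
The term $c=\emptyset$ is zero. To bound the others, define
\[
A(c;S)=\bigcup_{c'\subsetneq c}\K[c'\cup S_{|c'|}\cup S],\qquad Y(c)=\{\x\in\K:V(\x)\setminus S_{|c|}=c\}.
\]
If $c'$ comes before $c$, then $c'\cap c\subsetneq c$ and $S_{|c'|}\subseteq S_{|c'\cap c|}$. Hence $Z(c')\subseteq A(c;W\setminus c)$. We also have $Z(c)\subseteq Y(c)\subseteq Z(c)\cup A(c)$. Therefore \eqref{eq:kl} is at most
\[
\Xi:=\sum_{c\subseteq W,\ 1\le|c|\le d}\Bigl[\Ent\bigl(Y(c)\mid A(c)\bigr)-\Ent\bigl(Y(c)\mid A(c;W\setminus c)\bigr)\Bigr].
\]
This quantity is defined and non-negative even when $|\K[W\cup S_0]|>D$.

\emph{Telescoping.} Put
\[
g_j(\boldsymbol\nu)=\sum_{|c|=j}p(c)\,\E\bigl[\Ent(Y(c)\mid A(c))\bigm|\boldsymbol\nu\bigr].
\]
Given $c\subseteq W$, the set $W\setminus c$ can be coupled to lie inside a fresh copy $W'$ of $W$. For $|c|=j$, the set $Y(c)$ depends only on $S_j$, whilst $A(c)$ depends only on $S_0,\dots,S_{j-1}$. Replacing $A(c)$ by $A(c;W')$ thus has the same effect, in law, as increasing $\nu_{j-1}$ by one. Consequently,
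\[
\E\,\Xi\le\sum_{j=1}^d\E\bigl[g_j(\boldsymbol\nu)-g_j(\boldsymbol\nu+\mathbf e_{j-1})\bigr].
\]
By \eqref{eq:count},
\[
0\le g_j(\boldsymbol\nu)\le\sum_{\x\in\K}\E[p(V(\x)\setminus S_j)\mid\boldsymbol\nu]=\E\bigl[|\K[W\cup S_j]|\bigm|\boldsymbol\nu\bigr]\le C\Bigl(1+\sum_{i=j}^{d-1}J_i\Bigr)^d.
\]
The average over $\nu_{j-1}$ telescopes, so the $j$th term is at most $\eta^2/(2d)$. Hence $\E\,\Xi\le\eta^2/2$.

By the inequalities of Pinsker and Jensen, the event $|\K[W\cup S_0]|\le D$ contributes at most $\eta/2$ to the expected total variation distance on $\K[W]$. Its complement also contributes at most $\eta/2$. Averaging the law of $X$ over $S_0,\dots,S_d$ cannot increase the expected distance. \done

\subsubsection{Completing the proof}
We construct a set $X$ which, with constant probability, satisfies
\begin{equation}\label{eq:final}
|X|\le(1+\epsilon)P,\qquad\Phi(X)\le(1+\epsilon)(R_P^*+5).
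\end{equation}
Since $R_P^*\ge1/\epsilon$, Lemma~\ref{lem:surrogate} and \eqref{eq:gain} then show that $G\cup X$ satisfies \eqref{eq:goal} with $\alpha=1$.

If $|\K|\le P$, take $X=\K$. Otherwise we may enlarge $X^\circ$ to have exactly $P$ elements. Put $C'=2\cdot4^dC$, choose a constant $\eta>0$ with $T\eta\le1$ and $6C'^2T^2\eta\le\epsilon^4$, and take $D$ from Lemma~\ref{lem:glue}.

\paragraph{Linear programme.} Let $A_t=\{\x\in\K:E_{\x,t}\text{ occurs}\}$, which is contained in $\K[W]$. Write $\mu(\x)$ for the local probability that $\x$ is selected, and $\mu(\x,\x')$ for the local probability that both inputs are. Over all $D$-local distributions, we minimise
\[
\Phi(\mu)=\sum_t\sum_{|A|\le D}\PP\bigl(\w\notin B_G(t+4),\ A_t=A\bigr)\,\mu_A(\emptyset)
\]
subject to $\sum_{\x}\mu(\x)=P$ and $\sum_{\x,\x'}\mu(\x,\x')=P^2$. Sums over pairs are ordered and include $\x=\x'$.

This is a linear programme of size $n^{O(D)}$. We estimate its coefficients to total error $1/2$. Each sample needs only the first Poisson points in the finitely many intervals cut out by the blocks in use. The point mass at $X^\circ$ is feasible and has value at most $\Phi(X^\circ)$. We therefore obtain a feasible $\mu$ with $\Phi(\mu)\le R_P^*+4$. The set $X$ given by Lemma~\ref{lem:glue} satisfies
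\[
\E\,\Phi(X)\le\Phi(\mu)+T\eta\le R_P^*+5.
\]

\paragraph{Cardinality.} The two linear constraints and $|\K|\ge P$ give
\[
\E(|X|-P)^2\le\sum_{\x,\x'}\err(\{\x,\x'\})+2P\sum_{\x}\err(\{\x\})\le3\sum_{\x,\x'}\err(\{\x,\x'\}).
\]
A fixed pair lies in $\K[W]$ with probability at least $\beta^2$, by Lemma~\ref{lem:kernel}(i). Given this event, the mean of $|\K[W]|$ is at most $4^dC$. To see this, sum Lemma~\ref{lem:kernel}(ii) over all $c\subseteq V(\x)\cup V(\x')$. With probability at least $\beta^2/2$, the pair therefore lies in $\K[W]$ and $|\K[W]|\le C'$. It follows that
\[
\frac{\beta^2}2\sum_{\x,\x'}\err(\{\x,\x'\})\le C'^2\,\E[\err(\K[W])]\le C'^2\eta.
\]
Hence $\E(|X|-P)^2\le\epsilon^4P^2$.

The first inequality in \eqref{eq:final} thus fails with probability at most $\epsilon^2$. By Markov's inequality, the second holds with probability at least $\epsilon/(1+\epsilon)$. Both hold with probability at least $\epsilon/2$. \done

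\subsection{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}
If $P\le4T^2/\epsilon^3$, we estimate the value of every feasible set. Otherwise we use Appendix~\ref{app:setup}, which did not require convexity.

Let $Q'(X)=\sum_t\Psi_{G\cup X}(t+3)$. Then $Q(G\cup X)\le Q'(X)+3$ and $Q'(X)\le R(X)$. For a distribution $\pi$ on $\XX$, let $X_\pi$ be the set formed by $P$ independent draws. The function
\[
\varphi(\pi)=\E\,Q'(X_\pi)=\sum_t\E\Bigl[\mathbf 1_{\{\w\notin B_G(t+3)\}}\bigl(1-\pi\{\x:\ell_{\x}(\w)\le t+3\}\bigr)^P\Bigr]
\]
is convex.

Take $\pi$ uniform on $X^*$, and let $q$ be the distribution on $X^*$ from Proposition~\ref{prop:renewal}. Since $\E\,q(X_\pi)\ge1-1/e$, we have $q(X_\pi)\ge1-1/e-\epsilon$ with probability at least $\epsilon$. By \eqref{eq:gain}, changing one draw changes $Q'(X_\pi)$ by at most $2T/(\epsilon P)$. Its variance is therefore at most $4T^2/(\epsilon^2P)<\epsilon$. So some outcome has both $q(X_\pi)\ge1-1/e-\epsilon$ and $Q'(X_\pi)\ge\varphi(\pi)-1$. Proposition~\ref{prop:renewal}(ii) now gives
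\[
\min\varphi\le\frac{R_P^*}{1-1/e-\epsilon}+1.
\]

Replace $\gamma$ by the empirical measure of $O(T^2P\log n)$ samples. By Hoeffding's inequality and a union bound, with probability at least $1/2$ this changes $Q'$ by at most $1$ on all sets of at most $P$ inputs. It then changes $\varphi$ by at most $1$ everywhere. The empirical function is convex, with partial derivatives bounded by $TP$, so projected gradient descent minimises it within $1$ in polynomial time. Draw $X_\pi$ from the resulting distribution. By Markov's inequality, $G\cup X_\pi$ satisfies \eqref{eq:goal} with $\alpha=e/(e-1)$ with probability at least $\epsilon/(1+\epsilon)$. \done

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}
In each reduction, the inputs index non-empty sets $S_{\x}$ whose union is $\{1,\dots,M\}$.

(i) It is NP-hard to decide whether a family of triples contains $P\ge2$ disjoint members \cite{karp}. Take the Chebyshev losses $\ell_{\x}(\w)=\max_{m\in S_{\x}}w^{(m)}$, and write $u=1-e^{-t}$ for real $t>0$. If $X$ consists of $P$ disjoint triples, then $\Psi_X(t)=(1-u^3)^P$ and $R(X)\le11/6$. If two of the $P$ triples intersect, then Harris's inequality gives
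\[
\Psi_X(t)\ge(1-2u^3+u^5)(1-u^3)^{P-2}.
\]
In this case $R(X)$ is larger by at least
\[
\int_0^1u^5(1-u^3)^{P-2}\,du=\frac1{3P(P-1)}.
\]
A $(1+1/(6P^2))$-approximate solution, padded to size $P$, is therefore disjoint whenever this is possible.

(ii) Take $\ell_{\x}(\w)=\min_{m\in S_{\x}}w^{(m)}$. Then $R(X)=1/|\bigcup_{\x\in X}S_{\x}|$. Feige \cite{feige} proved that it is NP-hard to maximise the size of this union within any constant factor above $1-1/e$.

(iii) Take $\ell_{\x}(\w)=\max_m\mathbf 1_{\{m\notin S_{\x}\}}w^{(m)}$, and draw $\w$ uniformly from the vertices of the simplex. The metric is zero exactly when $X$ is a set cover. It is NP-hard to decide whether a cover of size $P$ exists \cite{karp}.

(iv) Take $\ell_{\x}(\w)=\max_m(1-\delta\mathbf 1_{\{m\in S_{\x}\}})w^{(m)}$, where $\w$ is uniform on the simplex and $0<\delta\le1/(2M^2)$. Outside an event of probability at most $M^2\delta$, the second largest weight is at most $1-\delta$ times the largest. The best loss in $X$ is then the largest weight, multiplied by $1-\delta$ if $X$ covers its coordinate. On the exceptional event, any two losses differ by at most $\delta$.

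A cover therefore has regret at most $M^2\delta^2$. By symmetry, and because the largest weight is at least $1/M$, any other set has regret at least $\delta/(2M^2)$. For $\delta<1/(2cM^4)$, a factor $c$ for the regret would find a cover of size $P$ whenever one exists. \done

\end{document}
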